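# The computational complexity of supervised learning from boxes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel machine trained on labeled boxes can minimize the *functional risk*, which integrates the loss over each box, or the *average risk*, which applies the loss to the mean of the function over the box. The worst-case complexity of both tasks is determined for the Gaussian kernel, when the dimension, the kernel width, and the regularization parameter belong to the input. With the hinge or the quadratic loss, the label that the average-risk minimizer assigns to a point is computable in polynomial time. For the functional risk, the same problem is PSPACE-complete with the quadratic loss and EXP-complete with the hinge loss. Hence the latter convex problem has no polynomial-time algorithm, independently of any unproved hypothesis. The hard instances have polynomially bounded integer endpoints and kernel width, and an exponentially small regularization parameter. EXP-hardness persists for hard constraints, where that parameter plays no role, and for approximating the minimum within any factor polynomial in the dimension. On some instances, every box-kernel expansion that attains such a factor has exponentially many terms. The hardness results extend to Sobolev spline kernels whose order belongs to the input.

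*Keywords:* supervised learning; kernel machines; propositional rules; box kernels; representer theorems; computational complexity.

## 1. Introduction

In learning from regions, the training set consists of $\ell$ pairs $(\mathcal X_\kappa,y_\kappa)$, where $\mathcal X_\kappa\subset\mathbb R^d$ and $y_\kappa\in\{-1,1\}$. The main example is that of boxes. A labeled box encodes a rule of the form "if every feature lies between its two thresholds, then the class is $y_\kappa$".

For linear classifiers, Fung, Mangasarian, and Shavlik [1] showed that duality turns each polyhedral rule into finitely many linear constraints. For nonlinear kernels, the rules have been sampled [2], tightened over a covering of the regions [3], or imposed on averages by means of *box kernels* [4].

Gnecco, Gori, Melacci, and Sanguineti [5] gave a variational formulation of the task. The minimizer of their functional risk solves an integral equation, which they found difficult to use. They therefore introduced the average risk, whose minimizer is a combination of $\ell$ box kernels, and compared the two for small regions and strong regularization (see also [6]). This leaves a basic question open: is such a simplification necessary, or could a better representer theorem or algorithm solve the original problem efficiently?

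We prove that it is necessary when the dimension is unbounded. For the Gaussian kernel, with its width and the regularization parameter given as input, predicting a label has the following complexity (Theorem 2).

| | average risk | functional risk |
|---|---|---|
| quadratic loss | polynomial time | PSPACE-complete |
| hinge loss | polynomial time | EXP-complete |

As $\mathrm P\ne\mathrm{EXP}$, the separation in the last row is unconditional. The EXP lower bound also holds for hard constraints. It excludes approximate training as well, in any representation that can be evaluated efficiently (Theorem 3). Moreover, near-minimizers may need $2^{\Omega(d)}$ box kernels even when $\ell$ is polynomial in $d$ (Theorem 4).

The closest earlier lower bound that we know is due to Awasthi, Dutta, and Vijayaraghavan [7]. They proved NP-hardness of learning quadratic threshold functions that are correct on cubes around the examples. For kernel machines on labeled points, there are near-quadratic lower bounds that assume the Strong Exponential Time Hypothesis [8], and lower bounds on the number of kernel evaluations [9].

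Our main tool is a simulation theorem. It shows that polynomially many boxes can force exponentially many Taylor coefficients of every near-minimizer to satisfy a prescribed linear system. The construction borrows several ideas:

- succinct descriptions raise complexity [10], in particular for linear programs [11] and matrix inversion [12];
- wide Gaussian kernels behave like polynomials [13];
- a bit can be stored in a pair of variables, as in the dual-rail encoding of quantum optics [14].

The robustness to errors that we need comes from the interactive proofs of Goldwasser, Kalai, and Rothblum [15].

Section 2 defines the computational problems. Section 3 proves the simulation theorem, and Section 4 encodes computations in linear systems. Section 5 separates the two risks. Section 6 treats Sobolev spline kernels, and Section 7 discusses the scope of the results. Two appendices collect the known facts that we use.

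## 2. Learning from labeled boxes as a computational problem

An *instance* consists of labeled boxes $\mathcal X_\kappa=\prod_{i=1}^d[a^i_\kappa,b^i_\kappa]$ with integer endpoints, an integer width $\sigma\ge1$, and a rational $\lambda>0$. Endpoints and width are written in unary, and $\lambda$ in binary. We allow $a^i_\kappa=b^i_\kappa$, which covers labeled points and equality tests on features. Let $\mu_\kappa$ be the uniform probability measure on $\mathcal X_\kappa$.

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $g(z,\zeta)=\exp(-|z-\zeta|^2/(2\sigma^2))$. The functional and average risks of [5], with uniform weight function, are

$$R(f)=\sum_{\kappa=1}^{\ell}\int V(y_\kappa f)\,d\mu_\kappa+\frac\lambda2\|f\|^2,\qquad 
\bar R(f)=\sum_{\kappa=1}^{\ell}V\Big(y_\kappa\int f\,d\mu_\kappa\Big)+\frac\lambda2\|f\|^2 .$$

We consider the *quadratic loss* $V(\tau)=\frac12(1-\tau)^2$ and three *unilateral losses*:

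- the hinge loss $(1-\tau)_+$;
- the squared hinge loss $\frac12(1-\tau)_+^2$;
- the hard constraint, equal to $0$ for $\tau\ge1$ and to $+\infty$ otherwise.

Here $\tau_\pm=\max(\pm\tau,0)$. We consider only instances on which the risk is finite somewhere. By strong convexity, it then has a unique minimizer $f^\circ$. For $\bar R$, the minimizer lies in the span of the box kernels $\int g(\cdot,\zeta)\,d\mu_\kappa(\zeta)$.

The *prediction problem* is the following: given an instance and an integer point $z_*$, written in unary, such that $|f^\circ(z_*)|\ge1$, find the sign of $f^\circ(z_*)$.

## 3. A simulation theorem

Let $m\ge2$ and $n\ge1$. An *array* $v$ has $m$ components $v_j:\{0,1\}^n\to\mathbb R$. We write $\bar v_j$ for the mean of $v_j$, and $a^{i\to b}$ for the string $a$ with its $i$-th bit set to $b$. A *local equation* $(\theta,i,p)$ is the requirement

$$\sum_{j=1}^m\sum_{b=0}^1\theta_j\,p_b\,v_j(a^{i\to b})=0\qquad\text{for all }a\in\{0,1\}^n, \tag{1}$$

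where $\theta\in\{-2,\dots,2\}^m$ and $p=(p_0,p_1)\in\{(1,0),(0,1),(1,1)\}$. A *local system* $\mathcal S$ is a list of local equations. It may in addition be declared *positive*.

A *solution* of $\mathcal S$ satisfies all the equations, has entries in $[0,1]$, and has $(v_1,v_2)\equiv(1,0)$ or $(v_1,v_2)\equiv(0,1)$. An *$\varepsilon$-solution* satisfies all the equations within $\varepsilon$ and has $\bar v_1+\bar v_2=1$. If $\mathcal S$ is positive, its entries must also be at least $-\varepsilon$.

We now associate an instance with $\mathcal S$. Let $h$ be an even integer that is at least $m$, $n$, the number of equations, and a sufficiently large absolute constant. All constants in $O(\cdot)$ are absolute. Set

$$N=h^4,\quad L=h^6,\quad J=3L,\quad \delta=h^{-100},\quad r=h^{-15},$$

$$A=\frac{(2/\delta^4)^L}{\sqrt{L!}},\quad \gamma=2^{n/2}\delta^{n+1},\quad B=\frac A\gamma,\quad \lambda=\frac{2r}{B^2}.$$

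Note that $B\ge A\ge\delta^{-4L}L^{-L}$ and that $\lambda$ is rational.

The variables are $z=(x,s,t)$, where $s,t\in\mathbb R$ and $x=(x^0,\dots,x^n)$ consists of *blocks* $x^0\in\mathbb R^m$ and $x^i=(x^i_0,x^i_1)\in\mathbb R^2$. Thus $d=m+2n+2<4h$. An array $w$ defines the multilinear form

$$M_w(x)=\sum_{j,a}w_j(a)\,x^0_j\prod_{i=1}^n x^i_{a_i}.$$

Let $\tilde v$ be obtained from $v$ by dividing the components with $j\ge3$ by $N$. Let $\tilde\theta$ be obtained from $\theta$ by multiplying the entries with $j\ge3$ by $N$. Replacing $(\theta,v)$ by $(\tilde\theta,\tilde v)$ leaves (1) unchanged, and $|\tilde\theta|\le h^5$.

In the cube $\mathcal C=[-h^9\delta,h^9\delta]^{d-2}$, we call *null sets* the boxes

$$\{x\in\mathcal C: x^i=0\}\quad(0\le i\le n),\qquad \{x\in\mathcal C: x^0=\alpha\delta\tilde\theta,\ x^i=\alpha\delta p\},$$

where in the second family $(\theta,i,p)\in\mathcal S$ and $\alpha=1,\dots,N$. Put

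$$x_\pm=\delta\,\big(e_1\pm e_2,(1,1),\dots,(1,1)\big),\qquad z_*=(x_-,\sqrt L,0).$$

The training set consists of the following boxes, where $j$ is an integer and the label is always $(-1)^j$:

- **(a)** the points $(x_+,j\delta^4,\delta)$, for $|j|\le L/2$;
- **(b)** the boxes $Q\times\{j\delta\}\times[0,\delta]$, for every null set $Q$ and $|j|\le J/2$;
- **(c)** if $\mathcal S$ is positive, the boxes $[0,\delta]^{d-2}\times\{j\delta\}\times\{0\}$, for $|j|\le L/2$.

The rapid alternation in (a) forces a large coefficient of $s^L$. The longer alternation in (b) makes this coefficient negligible on the null sets, and (c) makes it almost nonnegative.

We work with $\sigma=1$. Multiplying all lengths by $\delta^{-4}$ gives an instance in the sense of Section 2, computable in time polynomial in $h$. There are $\ell=O(h^{11})$ boxes, and $|z|\le h^{10}\delta$ on all of them.

To $f\in\mathcal H$ we associate $G=e^{|z|^2/2}f$, which has the same signs as $f$. This is an isometry onto the Fock space $\mathcal F$ of Appendix A, and norms and inner products of such functions refer to $\mathcal F$. In one variable, the functions $\psi_k(s)=s^k/\sqrt{k!}$ form an orthonormal basis. We use three functionals, identified with vectors of the one-variable space:

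$$\Lambda_\rho u=\frac{\rho^{-L}}{\sqrt{L!}}\sum_{|j|\le L/2}(-1)^j\binom{L}{L/2+j}u(j\rho)\quad(\rho=\delta,\delta^4),\qquad \Lambda_*u=e^{-L/2}u(\sqrt L).$$

The absolute values of the coefficients add up to $A$ for $\Lambda_{\delta^4}$, and to $\delta^{3L}A$ for $\Lambda_\delta$.

**Lemma 1.** *The following hold.*

*i. $\|\Lambda_\rho-\psi_L\|\le2L^2\delta$, $\ \|\Lambda_*\|=1$, and $\Lambda_*\psi_L\ge h^{-2}$.*

*ii. If a polynomial $q$ of degree at most $J$ has $|q(j\delta)|\le1$ for $|j|\le J/2$, then $|\langle q,\psi_k\rangle|\le J^{2J}\delta^{-k}$.*

*iii. Let $u\in\mathcal F$ and $\beta=\sum_{|j|\le J/2}\big((-1)^ju(j\delta)\big)_-$. Then each of the three functionals satisfies*

$$|\Lambda u|\le 2^{1-L/4}\|u\|+2^{-L}A\beta .$$

PROOF. (i) As $L/2$ is even, $\Lambda_\rho$ is $\sqrt{L!}$ times a divided difference of order $L$. Hence $\Lambda_\rho\psi_k=0$ for $k<L$, and $\Lambda_\rho\psi_L=1$. The divided difference of $s^{L+i}$ is the complete symmetric polynomial of degree $i$ in the nodes, so $|\Lambda_\rho\psi_{L+i}|\le(L^2\delta)^i$. The numbers $(\Lambda_*\psi_k)^2$ are the Poisson probabilities with mean $L$, and the $L$-th one is at least $1/(e\sqrt L)$. This proves (i).

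The Poisson tail beyond $2L$ is at most $(e/4)^L\le2^{-L/2}$. So each of the three functionals has norm at most $2$, and its component in degrees above $2L$ has norm at most $2^{-L/4}$.

(ii) In the variable $s/\delta$, each of the $J+1$ Lagrange basis polynomials has coefficients bounded by $(1+J/2)^J$. Moreover, $\sqrt{k!}\le J^{J/2}$ for $k\le J$.

(iii) Let $q$ be the Taylor polynomial of $u$ of degree $J-1$. At the nodes we have $|u-q|\le(J\delta)^J\|u\|$. Hence $(-1)^jq(j\delta)\ge-\beta'$, where $\beta'=\beta+(J\delta)^J\|u\|$. The $J$-th difference of $q$ vanishes:

$$\sum_{|j|\le J/2}\binom{J}{J/2+j}(-1)^jq(j\delta)=0 .$$

It follows that $|q(j\delta)|\le2^J\beta'$ at every node. By (ii), the component of $u$ in degrees at most $2L$ has norm at most $\frac12J^{3J}\delta^{-2L}\beta'$. Therefore

$$|\Lambda u|\le J^{3J}\delta^{-2L}\beta+(J^{12}\delta)^L\|u\|+2^{-L/4}\|u\|.$$

We conclude by $J^{12}\delta\le\frac12$ and $J^{3J}\delta^{-2L}\le2^{-L}A$. ∎

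The *multilinear part* of an entire function of $x$ is the sum of its Taylor terms that have degree one in every block. It equals $M_w$ for a unique array $w$.

**Theorem 1 (Simulation of local systems).** *Let $V$ be one of the four losses, unilateral if $\mathcal S$ is positive.*

*i. If $\mathcal S$ has a solution, then some $f_0\in\mathcal H$ satisfies $y_\kappa f_0\ge1$ on every box and $R(f_0)\le(1+O(h^{-7}))\,r$.*

*ii. If $R(f)\le hr$, then $\mathcal S$ has a $2^{-h}$-solution $v$ such that $M_{\tilde v}$ is a positive multiple of the multilinear part of $x\mapsto\Lambda_\delta G(x,\cdot,0)$.*

*iii. If in (ii) one has $\bar v_i\ge1-h^{-7}$ for some $i\in\{1,2\}$, then*

$$(-1)^{i+1}\Lambda_\delta G(x_-,\cdot,0)\ge A/2 .$$

*If in addition $R(f)\le(1+h^{-6})\,r$, then $(-1)^{i+1}f(z_*)\ge1$.*

PROOF. (i) Let $T_1$ be the polynomial of degree $L$ with $T_1(j\delta^4)=(-1)^j$ for $|j|\le L/2$, and let $T_2(s)=\delta^{-3L}T_1(\delta^3s)$. As $\Lambda_{\delta^4}T_1=A$, both have leading term $A\psi_L$. Both are even and have $L$ real zeros in $(-L\delta/2,L\delta/2)$. So the coefficient of $s^{L-2i}$ is at most $(L^3\delta^2)^i$ times the leading one in absolute value, and

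$$\|T_1-A\psi_L\|,\ \|T_2-A\psi_L\|\le2L^3\delta^2A .$$

Let $U$ be the polynomial of degree $J$ with $U(j\delta)=(-1)^j$ for $|j|\le J/2$. By Lemma 1(ii),

$$\|U\|\le(J+1)J^{2J}\delta^{-3L}\le2^{-L}A.$$

Given a solution $v$, put $Y=M_{\tilde v}/(2^n\delta^{n+1})$. Then $Y(x_+)=1$, $Y=0$ on the null sets, and $Y\ge0$ on $[0,\delta]^{d-2}$. Moreover,

$$\|Y\|^2\le(1+m/N^2)/\gamma^2\le(1+h^{-7})/\gamma^2.$$

Define

$$G_0(x,s,t)=Y(x)\Big[T_2(s)+\frac t\delta\big(T_1(s)-T_2(s)\big)\Big]+\Big(1-\frac t\delta Y(x)\Big)U(s).$$

This function equals $(-1)^j$ on the boxes (a) and (b). On the boxes (c) it equals $(-1)^j(1+\delta^{-3L}Y)$. Norms multiply over disjoint sets of variables, so

$$\|G_0\|\le\|Y\|\,A\,(1+6L^3\delta)+(1+\|Y\|/\delta)\,2^{-L}A\le(1+O(h^{-7}))B .$$

Take $f_0=(1+\delta)e^{-|z|^2/2}G_0$. On the boxes, the factor in front of $G_0$ lies in $[1,1+\delta]$. Hence the unilateral losses vanish. If there are no boxes (c), the total quadratic loss is at most $\ell\delta^2$. This proves (i).

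(ii) From $R(f)\le hr$ we get $\|G\|\le\sqrt h\,B$. For each of the four losses, we also get $\int(1-y_\kappa f)_+\,d\mu_\kappa\le2h^{-7}$ on every box. Hence

$$\int(y_\kappa G)_-\,d\mu_\kappa\le1\ \text{ for all }\kappa,\qquad y_\kappa G\ge1-2h^{-7}\ \text{ at the points (a)}. \tag{2}$$

For each of the three functionals and $t\in[0,\delta]$, set

$$F_{\Lambda,t}(x)=\Lambda G(x,\cdot,t)/B,\qquad F^\circ=F_{\Lambda_\delta,0}.$$

As a function of $(x,t)$, each $F_{\Lambda,t}(x)$ has norm at most $2\sqrt h$. By (A.2), it is $16\sqrt h$-Lipschitz on the unit ball. As a function of $x$ alone, it has norm at most $h$.

*Step 1: pointwise constraints.* We claim that

$$|F_{\Lambda,t}|\le2^{-3N}\ \text{ on the null sets},\qquad F^\circ\ge-2^{-3N}\ \text{ on }[0,\delta]^{d-2}\text{ if }\mathcal S\text{ is positive}. \tag{3}$$

For $(x,t)\in Q\times[0,\delta]$, we have $\|G(x,\cdot,t)\|\le2\sqrt hB$. By Lemma 1(iii) and (2), the mean of $|F_{\Lambda,t}(x)|$ over $Q\times[0,\delta]$ is at most

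$$2^{2-L/4}\sqrt h+2^{-L}(J+1)\le2^{-L/5}.$$

If $\mathcal S$ is positive, (2) shows that the mean of $(F^\circ)_-$ over $[0,\delta]^{d-2}$ is at most $\delta^{3L}A/B\le2^{-L/5}$.

Suppose that one of these nonnegative functions is at least $\vartheta\in(0,1]$ at a point of its box. Shrink the box about that point by the factor $\vartheta$. The smaller box has relative measure at least $\vartheta^d$. By the Lipschitz bound, the function is at least $\vartheta/2$ there. Thus $\vartheta^{d+1}\le2^{1-L/5}$, and $d+1\le4h$ gives $\vartheta\le2^{-3N}$. This proves (3).

*Step 2: reduction to the multilinear part.* Let $F$ be any $F_{\Lambda,t}$, with multilinear part $M_w$. For $I\subseteq\{0,\dots,n\}$, let $x_I$ be $x$ with the blocks in $I$ set to zero. Then

$$DF(x)=\sum_I(-1)^{|I|}F(x_I)$$

is the sum of the Taylor terms of $F$ that involve every block. By (3), $|F-DF|\le2^{n+1-3N}$ on $\mathcal C$. By the Cauchy–Schwarz inequality and $e^u-1\le ue^u$,

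$$|DF(x)-M_w(x)|^2\le\|F\|^2\Big(\prod_{i=0}^n\big(e^{|x^i|^2}-1\big)-\prod_{i=0}^n|x^i|^2\Big)\le h^2\big(e^{|x|^2}-1\big)\prod_{i=0}^n|x^i|^2 .$$

Therefore

$$|F(x)-M_w(x)|\le2^{-2N}+2h\,|x|\prod_{i=0}^n|x^i|\qquad(x\in\mathcal C). \tag{4}$$

The polynomials $\Psi_i=2^{-n/2}x^0_i\prod_{k=1}^n(x^k_0+x^k_1)$, $i=1,2$, are orthonormal, and $\langle F,\Psi_i\rangle=2^{n/2}\bar w_i$. So at $x_\pm$, inequality (4) gives

$$F(x_\pm)=\gamma\,\big(\langle F,\Psi_1\pm\Psi_2\rangle+O(h^2\delta)\big). \tag{5}$$

*Step 3: the equations and the signs.* From now on, $M_w$ is the multilinear part of $F^\circ$. Let $\eta=2^{-h^2}$, so that $\eta\le\delta$ and $\eta^{n+2}\ge2^{-N}$.

Fix an equation $(\theta,i,p)$ and a string $a$. Let $x(\alpha)$ have blocks $x^0=\alpha\delta\tilde\theta$, $x^i=\alpha\delta p$, and $x^k=\eta e_{a_k}$ for $k\ne0,i$. By (3), the function $\chi(\alpha)=F^\circ(x(\alpha))$ is bounded by $2^{-3N}$ at $\alpha=0,1,\dots,N$.

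We interpolate $\chi$ at these nodes. On $[0,1]$, the Lagrange basis polynomial of the node $\alpha$ is bounded by $\binom N\alpha$. Estimating the remainder by (A.2), we get

$$|\chi(\eta)|\le2^{N}2^{-3N}+8h\,N!\,(2h^5\delta)^{N+1}\le2^{1-2N}.$$

Now $M_w(x(\eta))=\delta^2\eta^{n+1}E$, where $E=\sum_{j,b}\tilde\theta_jp_bw_j(a^{i\to b})$. At this point $|x|\le h\eta$ and $\prod_k|x^k|\le2h^5\delta^2\eta^{n+1}$. So (4) yields

$$|E|\le3\cdot2^{-2N}\delta^{-2}\eta^{-n-1}+4h^7\eta\le5h^7\eta .$$

If $\mathcal S$ is positive, (3) and (4) at $x=\eta(e_j,e_{a_1},\dots,e_{a_n})$ give $w_j(a)\ge-3h^2\eta$.

*Step 4: normalization.* Let $\xi_i=\langle G,\Psi_i(x)\psi_L(s)\rangle/B$. The evaluations at $t=\delta$ and $t=0$ differ by at most $2\delta$ in norm. So Lemma 1(i) gives

$$\langle F_{\Lambda_\rho,t},\Psi_i\rangle=\xi_i+O(hL^2\delta)\qquad(\rho=\delta,\delta^4;\ t=0,\delta). \tag{6}$$

By (2), $F_{\Lambda_{\delta^4},\delta}(x_+)\ge(1-2h^{-7})\gamma$. With (5) and (6), this implies

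$$S:=\langle F^\circ,\Psi_1+\Psi_2\rangle\ge1-3h^{-7}.$$

Define $v$ by $\tilde v=2^{n/2}w/S$. Then $\bar v_i=\langle F^\circ,\Psi_i\rangle/S$ for $i=1,2$, so $\bar v_1+\bar v_2=1$. By Step 3, all the errors of $v$ are $O(2^{n/2}Nh^7\eta)$, which is less than $2^{-h}$. This proves (ii).

(iii) By (5),

$$\Lambda_\delta G(x_-,\cdot,0)=BF^\circ(x_-)=A\big(S(\bar v_1-\bar v_2)+O(h^2\delta)\big),$$

which gives the first claim. Under the additional hypothesis, $\|G/B\|^2\le1+h^{-6}$. By (6), $\xi_i\ge1-5h^{-7}$. Hence

$$\|G/B-\Psi_i\psi_L\|^2=\|G/B\|^2-2\xi_i+1\le4h^{-6}.$$

The functional $\Lambda_*$ and the evaluation at $t=0$ have norm one. So $F_{\Lambda_*,0}$ is within $2h^{-3}$ of $(\Lambda_*\psi_L)\Psi_i$. By (5) and Lemma 1(i), we get $(-1)^{i+1}F_{\Lambda_*,0}(x_-)\ge\gamma h^{-2}/2$. Finally,

$$(-1)^{i+1}f(z_*)=(-1)^{i+1}e^{-|x_-|^2/2}\,B\,F_{\Lambda_*,0}(x_-)\ge Ah^{-2}/4\ge1 .\qquad∎$$

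## 4. Computing with local systems

A *program* has a memory $a\in\{0,1\}^n$ and a finite set of states, one of which is the initial state $q_0$. Each state does one of the following:

- sets a given bit to a given value and passes to a given state;
- tests a given bit and passes to one of two states accordingly;
- passes to one of two states by a fair coin (*random state*);
- passes to one of two states by free choice (*choice state*);
- accepts or rejects.

A program without random or choice states is *deterministic*. Let $\pi_q(a)$ be the optimal probability of acceptance from state $q$ with memory $a$, defined as the increasing limit of the optimal probabilities over finite horizons.

**Lemma 2.** *Suppose that a program has $K$ states and that all its runs from $q_0$ halt within $T$ steps. Let $c\in\{1,2\}$. One can add $O(n+K)$ equations and components to a positive local system, including one component $u_q$ for each state $q$, so that the following hold.*

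*i. If $v_c\equiv0$ or $v_c\equiv1$, the new equations are satisfied with $u_q=v_c\pi_q$ and with all new entries in $[0,1]$.*

*ii. Every $\varepsilon$-solution has $|v_c-\bar v_c|=O(n\varepsilon)$ and $u_{q_0}\ge\bar v_c\,\pi_{q_0}-O((T+n)\varepsilon)$.*

*For a deterministic program the system need not be positive, and $|u_{q_0}-\bar v_c\,\pi_{q_0}|=O((T+n)\varepsilon)$.*

PROOF. We first express the *copy relation* $u(a^{i\to b})=u'(a^{i\to b'})$ between two components. If $b=b'$, it is a local equation. If $b=0$ and $b'=1$, introduce components $w,w'$ and impose the five local equations

$$w=u,\ \ w'=0\ \text{ on }\{a_i=0\},\qquad w=0,\ \ w'=u'\ \text{ on }\{a_i=1\},\qquad \sum_{b=0}^1(w-w')(a^{i\to b})=0 .$$

They are satisfiable when the copy relation holds. If they hold within $\varepsilon$, then the copy relation holds within $5\varepsilon$.

Using copy relations, impose that $v_c$ does not depend on any bit. For each state that sets or tests a bit, impose that $u_q(a)$ equals the value at the next configuration. For the other states, with successors $q'$ and $q''$, impose:

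- $2u_q=u_{q'}+u_{q''}$ at a random state;
- that $u_q-u_{q'}$ and $u_q-u_{q''}$ equal two new components at a choice state;
- $u_q=v_c$ at an accepting state, and $u_q=0$ at a rejecting one.

These are the classical linear constraints for the value of a Markov decision process. The function $\pi_q$ is the mean of its successors at a random state and their maximum at a choice state. This gives (i).

In an $\varepsilon$-solution, $v_c$ varies by at most $5n\varepsilon$. At a choice state, positivity gives $u_q\ge\max(u_{q'},u_{q''})-2\varepsilon$. The remaining claims follow by induction on the largest number of steps before halting, since each step adds at most $5\varepsilon$ to the error. ∎

**Proposition 1.** *Let $\mathcal A$ be a language in EXP. From a word $\omega$ one can compute in polynomial time a positive local system and an integer $b$, in unary, with the following properties.*

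*i. If $\omega\in\mathcal A$, there is a solution with $v_1\equiv1$, and every $\varepsilon$-solution has $|\bar v_2|\le2^b\varepsilon$.*

*ii. If $\omega\notin\mathcal A$, there is a solution with $v_2\equiv1$, and every $\varepsilon$-solution has $|\bar v_1|\le2^b\varepsilon$.*

*If $\mathcal A$ is in PSPACE, the same holds with a system that is not positive.*

PROOF. Padding the words of $\mathcal A$ to exponential length gives a language in P. Apply Fact B2 of Appendix B to this language, and simulate the padded input tape by a counter. We obtain a machine with random and choice states that works in space polynomial in $|\omega|$. It halts within $T=2^{\mathrm{poly}(|\omega|)}$ steps. Its optimal acceptance probability is at least $2/3$ if $\omega\in\mathcal A$, and at most $1/3$ otherwise.

Store the tapes in the memory, and the control state and head positions in the program state. Begin by overwriting the memory with the initial tape contents. This gives a program of polynomial size for which $\pi_{q_0}$ is constant. We do the same for the complement of $\mathcal A$.

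By Lemma 2, attach the program for $\mathcal A$ to $v_2$ and the program for the complement to $v_1$. For each of them, require that $v_c-2u_{q_0}$ equals a new component.

Let $\omega\in\mathcal A$. The program attached to $v_1$ has $\pi_{q_0}\le1/3$, so $(v_1,v_2)\equiv(1,0)$ extends to a solution. The program attached to $v_2$ has $\pi_{q_0}\ge2/3$. In an $\varepsilon$-solution, Lemma 2 and positivity give

$$(2\pi_{q_0}-1)\,\bar v_2\le O((T+n)\varepsilon),\qquad \bar v_2\ge-\varepsilon .$$

This proves (i), and (ii) is symmetric.

If $\mathcal A$ is in PSPACE, use deterministic programs and replace the last requirement by $u_{q_0}=0$. ∎

## 5. Functional risk versus average risk: A separation

**Theorem 2 (Complexity of prediction).** *For the Gaussian kernel, the prediction problem is:*

*i. solvable in polynomial time for $\bar R$ with the hinge or the quadratic loss;*

*ii. PSPACE-complete for $R$ with the quadratic loss;*

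*iii. EXP-complete for $R$ with the hinge loss, and EXP-hard with the other two unilateral losses.*

*The lower bounds hold even if boxes with opposite labels are disjoint.*

PROOF. *Lower bounds.* Apply Theorem 1 to the system of Proposition 1, with $h\ge2b$ polynomial in $|\omega|$. By Theorem 1(i), boxes with opposite labels are disjoint and $R(f^\circ)\le(1+h^{-6})r$.

As $2^{b-h}\le h^{-7}$, the array given by Theorem 1(ii) has $\bar v_1\ge1-h^{-7}$ if $\omega\in\mathcal A$, and $\bar v_2\ge1-h^{-7}$ otherwise. By Theorem 1(iii), $f^\circ(z_*)\ge1$ in the first case and $f^\circ(z_*)\le-1$ in the second.

*Upper bounds.* Replace each $\mu_\kappa$ in $R$ by the uniform measure on the cell midpoints of a regular grid of mesh $2^{-\nu}$. Both the old and the new minimizer have norm at most $\rho=\sqrt{2\ell/\lambda}$. Functions in this ball are bounded by $\rho$ and are $\rho$-Lipschitz. So the two risks differ there by at most $\varepsilon=\ell(1+\rho)\rho\sqrt d\,2^{-\nu}$. By strong convexity, the minimizers are within $2\sqrt{\varepsilon/\lambda}$ of each other. This is below $1/4$ for some polynomial $\nu$.

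Both the discretized risk and $\bar R$ have the form

$$\sum_{i=1}^Mw_iV(y_i\langle f,g_i\rangle)+\frac\lambda2\|f\|^2,\qquad 0<w_i\le1,\quad\|g_i\|\le1 .$$

Here $M$ is exponential in a polynomial of the input size in the first case, and $M=\ell$ in the second. Each of the numbers $g_i(z_*)$ and $K_{ij}=y_iy_j\langle g_i,g_j\rangle$ is computable to polynomially many bits in polynomial time. Indeed, it is a product over the coordinates of values or integrals of a Gaussian, which can be expanded in Taylor series.

The minimizer is $\lambda^{-1}\sum_i\alpha_iy_ig_i$. For the hinge loss, $\alpha$ maximizes

$$\sum_i\alpha_i-\frac{\alpha^\top K\alpha}{2\lambda}\qquad\text{over }0\le\alpha_i\le w_i .$$

An $\varepsilon$-optimal $\alpha$ determines the minimizer within $\sqrt{2\varepsilon/\lambda}$. Round $K$ symmetrically to $\nu'$ bits and add $M2^{-\nu'}I$. This preserves positive semidefiniteness and changes the objective by at most $M^32^{-\nu'}/\lambda$, so a polynomial $\nu'$ suffices. By Fact B3, the total time is polynomial in $M$ and in the input size.

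For the quadratic loss, $\alpha$ solves

$$\big(K/\lambda+\mathrm{diag}(1/w_i)\big)\alpha=(1,\dots,1)^\top.$$

The eigenvalues of this matrix are at least one, so polynomially many bits per entry again suffice. By Fact B3, the system is solvable in polynomial time when $M=\ell$. For exponential $M$, it is solvable in polynomial space, by recomputing the entries whenever they are needed. ∎

By Fact B1, in case (iii) there is a constant $c>0$ such that no algorithm runs in time $2^{(\text{input size})^c}$. The next theorem shows that the difficulty does not come from insisting on the exact minimizer.

**Theorem 3 (Approximate training).** *Fix $c\ge1$, the Gaussian kernel, and a unilateral loss. No polynomial-time algorithm performs either of the following tasks on all instances:*

*i. estimating $\min R$ within a factor $d^c$;*

*ii. producing a Boolean circuit that evaluates some $f$ with $R(f)\le d^c\min R$, with error at most one, at the integer points of the smallest box containing the training regions.*

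*For the quadratic loss, such an algorithm would imply $\mathrm P=\mathrm{PSPACE}$.*

PROOF. We show that either task decides the language $\mathcal A$ of Proposition 1. The dimension $d$ does not depend on $h$, so we may take $h\ge\max(2b,8d^{2c})$.

(i) Add two local equations stating that $v_2=0$. The new null sets do not contain $x_+$, so boxes with opposite labels remain disjoint. By the density of polynomials, $\min R$ is then finite.

If $\omega\in\mathcal A$, the system still has a solution, and $\min R\le2r$. Otherwise, a $2^{-h}$-solution would have $|\bar v_1|+|\bar v_2|<1$, which is impossible. Then $\min R>hr$ by Theorem 1(ii).

(ii) Use the system of Proposition 1 unchanged. Then $R(f)\le hr$. By Theorem 1(iii), the number $\Lambda_\delta G(x_-,\cdot,0)$ is at least $A/2$ if $\omega\in\mathcal A$, and at most $-A/2$ otherwise.

This number is an explicit linear combination of the $L+1$ values $f(x_-,j\delta,0)$. After rescaling, these are values at integer points of the box in the statement. The absolute values of the coefficients add up to at most $2\delta^{3L}A$, so the errors of the circuit do not affect the sign. ∎

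We call $f$ a *product function* if $f(z)=\prod_{i=1}^df_i(z_i)$, with each $f_i$ in the one-dimensional Gaussian RKHS. Every $g(\cdot,\zeta)$ is a product function. So is the box kernel of every box, whether or not it belongs to the training set.

**Theorem 4 (No short expansions).** *There is a constant $c_0>0$ with the following property. Fix $c\ge1$ and one of the four losses. For infinitely many $d$, there is a Gaussian instance in dimension $d$, of size polynomial in $d$, on which every sum $f$ of fewer than $2^{c_0d}$ product functions has $R(f)>d^c\min R$.*

PROOF. Let $n$ be even, and split $a=(a',a'')$ into halves. A deterministic program with $O(n)$ states tests whether $a'=a''$ in $O(n)$ steps. Attach it to $v_1$ by Lemma 2, and add the equations $v_2=0$. The resulting system is not positive, has a solution, and gives $d=\Theta(n)$. Choose $h\ge2d^c$ polynomial in $d$.

If $R(f)\le d^c\min R$, then $R(f)\le hr$. The array of Theorem 1(ii) then satisfies

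$$u_{q_0}(a',a'')=1_{\{a'=a''\}}+O(n2^{-h}).$$

This matrix is strictly diagonally dominant, so its rank is $2^{n/2}$.

If $f$ is a sum of $M$ product functions, then $\Lambda_\delta G(x,\cdot,0)$ is a sum of $M$ products of entire functions of single coordinates. In one such product, the coefficient of $x^0_j\prod_ix^i_{a_i}$ factors over the blocks. For fixed $j$, it is therefore a matrix of rank at most one in $(a',a'')$. Hence $M\ge2^{n/2}$. ∎

## 6. Learning with Sobolev spline kernels

The theory in [5] is developed for differential operators of finite order, with the Sobolev splines as the main example. For an integer $k>d/2$, we normalize the corresponding norm on $\mathcal W^{k,2}(\mathbb R^d)$ as

$$\|f\|_k^2=(2\pi\sigma^2)^{-d/2}\Big(f,\big(I-\tfrac{\sigma^2}{2k}\nabla^2\big)^kf\Big).$$

Let $R_k$ be the functional risk with this norm.

**Theorem 5.** *If $k$ is part of the input, in unary, then the lower bounds of Theorems 2 and 3 hold for $R_k$.*

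PROOF. Use the same instances, with $k=h^{24}$, and work again with $\sigma=1$. For $f(z)=\int e^{i\xi\cdot z}\varphi(\xi)\,d\xi$, we have $\|f\|_k^2=\int|\varphi|^2/p_k$ and $\|f\|^2=\int|\varphi|^2/p_\infty$, where

$$p_k(\xi)=(2\pi)^{-d/2}\Big(1+\frac{|\xi|^2}{2k}\Big)^{-k},\qquad p_\infty(\xi)=(2\pi)^{-d/2}e^{-|\xi|^2/2}.$$

These weights satisfy $p_\infty\le p_k\le e^{|\xi|^4/(8k)}p_\infty$. In particular $R_k\le R$ on $\mathcal H$, so Theorem 1(i) carries over.

Conversely, let $R_k(f)\le hr/2$. Let $f_1$ be obtained by restricting $\varphi$ to $|\xi|\le h^4$. Then $\|f_1\|^2\le(1+h^{-8})\|f\|_k^2$.

We bound the tail of $p_k$ by splitting the exponent $k$ into two halves. For $|\xi|>h^4$, one half contributes at most $e^{-h^8/8}$. The other is at most $\prod_i(1+\xi_i^2/(2k))^{-1}$. Hence $\int_{|\xi|>h^4}p_k\le k^de^{-h^8/8}$. As $\log B=O(h^6\log h)$, the Cauchy–Schwarz inequality gives

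$$\sup|f-f_1|\le\sqrt h\,B\,k^{d/2}e^{-h^8/16}\le2^{-h^7}.$$

Put $f_2=(1+\delta)f_1$. For $y=\pm1$, we have pointwise

$$(1-yf_2)_+\le(1+\delta)(1-yf)_+,\qquad|1-yf_2|\le(1+\delta)|1-yf|+2\delta .$$

So, for each of the four losses,

$$R(f_2)\le(1+h^{-7})R_k(f)+h^{-7}r .$$

Thus $R(f_2)\le hr$. If $R_k(f)\le R(f_0)$, then also $R(f_2)\le(1+h^{-6})r$. Parts (ii) and (iii) of Theorem 1 therefore apply to $f_2$.

The proof of Theorem 1(iii) gives the bound $Ah^{-2}/4$ at $z_*$, which is much larger than one. Since $f$ is uniformly within $2^{-h^7}$ of $f_2/(1+\delta)$, it yields the same answers as $f_2$. In the proof of Theorem 3(i) the gap becomes $2r$ versus $hr/2$, which still suffices. ∎

**Remark 1.** In [5], regions are either points or sets of positive volume. For the three finite losses, the lower bounds also hold under this convention, provided that endpoints are written in binary. Indeed, functions of norm at most $\sqrt hB$ are bounded and Lipschitz with constants $2^{\mathrm{poly}(h)}$. So thickening the degenerate sides to a length $2^{-\mathrm{poly}(h)}$ changes their risk by less than $h^{-7}r$.

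## 7. Discussion

The functional and the average risk differ only in the order of a loss and an integral, yet exchanging the two takes a problem from P to EXP-completeness. In particular, the exact treatment of rules that [1] gives for linear classifiers has no efficient counterpart for the Gaussian kernel. No linear or convex quadratic program that can be built in polynomial time reproduces the hard-constraint classifier on all instances. Adding boxes to the average risk does not help either, since by Theorem 4 exponentially many may be needed.

These are worst-case results in unbounded dimension. In our instances the kernel is polynomially wider than the training regions. The query point of Theorem 2 lies outside their bounding box, whereas Theorem 3 uses only points inside it.

The parameter $\lambda$ is exponentially small. For the hinge loss, a superpolynomially small $\lambda$ is necessary unless $\mathrm{EXP}=\mathrm{BPP}$, because stochastic subgradient descent [16] solves the prediction problem in time polynomial in the input size and in $1/\lambda$. For hard constraints $\lambda$ is irrelevant, so hardness holds with all numbers polynomially bounded.

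We leave open the complexity for Sobolev kernels with bounded $k-d/2$, such as the Laplace kernel. Our construction uses derivatives of high order, which these kernels do not control.

## Appendix A. The Gaussian RKHS

The Fock space $\mathcal F$ consists of the entire functions $G(z)=\sum_\alpha c_\alpha z^\alpha$ with real coefficients and $\|G\|^2=\sum_\alpha\alpha!\,c_\alpha^2<\infty$. The map $G\mapsto e^{-|z|^2/2}G$ is an isometry of $\mathcal F$ onto the Gaussian RKHS of unit width [17].

The space $\mathcal F$ is the Hilbert tensor product of its one-variable versions. Hence applying a functional $\Lambda$ in some of the variables gives a function of the other variables with norm at most $\|\Lambda\|\,\|G\|$.

The Cauchy–Schwarz inequality gives

$$|G(z)|\le e^{|z|^2/2}\|G\|\qquad(z\in\mathbb C^d). \tag{A.1}$$

Cauchy's estimate on a disc of radius one then gives, for real vectors $z,u$ with $|z|\le1$,

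$$|\partial_u^kG(z)|\le8\,k!\,|u|^k\,\|G\|. \tag{A.2}$$

## Appendix B. Results from complexity theory

P, PSPACE, and EXP are the classes of problems solvable in polynomial time, polynomial space, and time $2^{\mathrm{poly}}$, respectively. BPP is the randomized version of P. Algorithms are deterministic unless stated otherwise, and hardness refers to polynomial-time reductions.

**Fact B1** [18]. Some language in EXP cannot be decided in time $2^{n}$ on inputs of length $n$. Consequently, for each EXP-hard problem there is $c>0$ such that the problem cannot be solved in time $2^{n^c}$.

**Fact B2** [15]. Every language in P has a public-coin interactive proof whose verifier runs in polynomial time and logarithmic space. Equivalently, there is a logarithmic-space Turing machine with random states (the verifier's coins) and choice states (the prover's bits) that always halts in polynomial time. Its optimal acceptance probability is at least $2/3$ on the language and at most $1/3$ outside it.

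**Fact B3.** Convex quadratic programs with rational data, and in particular linear systems, can be solved exactly in polynomial time [19]. Nonsingular rational linear systems can be solved in space polylogarithmic in their size [20, 21].
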